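# Deviations of the kernel mode estimator at all vanishing scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the line, the kernel mode estimator has fluctuations of order $(nh^3)^{-1/2}$, yet its large deviations decay at speed at least $nh$. We find the law that connects these two facts. Take a uniformly continuous density on $\mathbf R^d$ with a unique nondegenerate mode, and a smooth even kernel. One formula then gives the logarithmic asymptotics of the rare deviations of the centred estimator, at every scale tending to zero. It holds whenever $h\to0$ and $nh^d/\ln(1/h)\to\infty$; if $nh^{d+4}$ is not bounded away from zero, we take the kernel nonnegative and compactly supported. When $nh^{d+4}\to\infty$, the rate is exactly Gaussian up to an explicit multiple of the bandwidth, strictly larger beyond it, and quartic at infinity. For the Gaussian kernel on the line, errors beyond this threshold come with competing peaks, whose number tends to infinity with the error. We also prove that the normal approximation is asymptotically conservative on symmetric convex sets, even at bandwidths where it is not the limit law.

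*Key words:* mode, kernel estimator, moderate deviations, phase transition, log-concavity.

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ in $\mathbf R^d$ with density $f$, Parzen [16] proposed to estimate the point $\theta$ where $f$ is largest by a maximizer $\theta_n$ of
$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big).$$
Any measurable choice of maximizer is allowed below. We write $\bar\theta_n$ for the maximizer of $\mathbf Ef_n$.

Limit laws for $\theta_n$ are due to Parzen [16], Konakov [11], Eddy [6], [7] and Romano [19]. Its moments are treated in [9], and minimax rates in [1]. If $d=1$ and $nh_n^5\to\infty$, then under smoothness assumptions
$$\sqrt{nh_n^3}\,(\theta_n-\bar\theta_n)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{f(\theta)\int K'^2}{f''(\theta)^2}\Big).\tag{1}$$

Large deviations of $f_n$ were studied by Louani [12] and Gao [8]. For the mode, Mokkadem, Pelletier and Worms [15] proved that, for fixed $\varepsilon>0$,
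$$\limsup_{n\to\infty}\frac1{nh_n}\ln\mathbf P\{|\theta_n-\theta|\ge\varepsilon\}\le-c(\varepsilon)<0.\tag{2}$$
They stressed the surprise in this bound, since (1) points to the slower speed $nh_n^3$. Moderate deviations with the Gaussian rate were studied in [14], and we claim no novelty for errors much smaller than $h_n$. The question that remains is how (1) and (2) fit together. Up to what size does the normal approximation describe the error, and what replaces it?

This paper answers the question for a nondegenerate mode and a smooth even kernel. If $d=1$, $nh_n^5\to\infty$ and $(nh_n^3)^{-1/2}\ll\varepsilon_n\to0$, the answer is
$$\ln\mathbf P\{|\theta_n-\bar\theta_n|\ge\varepsilon_n\}\sim-\frac{nh_n^5}{f(\theta)}\,J\Big(\frac{\varepsilon_n}{h_n}\Big).\tag{3}$$
The convex function $J$ equals the quadratic rate of (1) on an explicit interval $[0,x_c]$, which gives the speed $nh_n^3$. It is quartic at infinity, which gives the speed $nh_n$. Theorem 1 extends (3) to every dimension and, for nonnegative compactly supported kernels, to all the bandwidths allowed in [15].

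The reason for the change is geometric. A small error needs only a random slope at $\theta$. A large error needs a random bump that beats every other peak. For the Gaussian kernel, the optimal compromise involves finitely many competing peaks, and their number changes infinitely often as the error grows.

Several ideas come from elsewhere. Analyticity is used to make an optimal measure discrete, as in Smith [21]. Finitely many active constraints govern a power-law prefactor, as for the Gaussian minima of Chakrabarty and Samorodnitsky [4]. Theorem 5 is related to the log-concavity of Chernoff's density, proved differently by Balabdaoui and Wellner [2]. Its proof uses the Lagrangian change of variables familiar from Burgers turbulence.

## 2. Assumptions and main results

We work under three sets of hypotheses.

(A1) *The density $f$:*

- i) $f(x)<f(\theta)$ for every $x\ne\theta$;
- ii) $f$ is uniformly continuous;
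- iii) $f$ is $C^2$ near $\theta$, and $A=-\nabla^2f(\theta)$ is positive definite.

(A2) *The kernel $K$:*

- i) $K$ is even and $\int K=1$;
- ii) $K$ is $C^2$ with Lipschitz second derivatives, and $|\partial^\nu K(z)|\le c(1+|z|)^{-d-3}$ a.e. for $|\nu|\le3$.

(A3) *The bandwidth:*

- i) $h_n\to0$;
- ii) $nh_n^d/\ln(1/h_n)\to\infty$.

**Remarks.** 1. No moment of $X_1$ is required, and $K$ may change sign. The Gaussian and triweight kernels satisfy (A2).

2. By Lemma 1 below, $\bar\theta_n$ is unique for large $n$, and $\bar\theta_n-\theta=o(h_n)$. The centring therefore matters only for errors much smaller than $h_n$.

Put
$$M=f(\theta),\qquad v_n=\frac{nh_n^{d+4}}M,\qquad V(t)=\tfrac12t^\top At,\qquad C=K*K,\qquad R=\int K^2,$$
$$\Gamma=\int\nabla K\,\nabla K^\top,\qquad\Sigma=A^{-1}\Gamma A^{-1},\qquad Q(x)=\tfrac12x^\top\Sigma^{-1}x.$$
Let $\mathcal H=\{K*\phi:\phi\in L^2\}$, with norm $\|u\|=\min\{\|\phi\|_2:K*\phi=u\}$. This is the Hilbert space with reproducing kernel $C(s-t)$. Define
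$$J(x)=\min\{\tfrac12\|u\|^2:\ u\in\mathcal H,\ x\text{ maximizes }u-V\},\tag{4}$$
$$J_n(x)=v_nJ(x)+\Big(\frac{d\,v_n\ln_+(1/v_n)}{2R}\Big)^{1/2}V(x).\tag{5}$$
The second term of (5) vanishes when $v_n\ge1$.

**Theorem 1.** *Assume (A1)–(A3). Assume also that $\liminf v_n>0$, or that $K$ is nonnegative with compact support. Let $B$ be a nonempty Borel set, contained in the closure of its interior, with $0\notin\bar B$. If $\varepsilon_n\to0$ and*
$$w_n=\inf_{x\in B}J_n(\varepsilon_nx/h_n)\to\infty,$$
*then*
$$\ln\mathbf P\{\theta_n-\bar\theta_n\in\varepsilon_nB\}\sim-w_n.$$

The next theorem describes $J$. Set
$$\mathcal G=\big\{x:\ |(\Gamma s+\nabla C(s))\cdot\Gamma^{-1}Ax|\le V(s)\ \text{ for all }s\in\mathbf R^d\big\}.$$

**Theorem 2.** *Assume (A1) and (A2).*

- i) *The minimum in (4) is attained at a unique $u_x$. The function $J-Q$ is even, nonnegative and convex.*
- ii) *$J(x)=Q(x)$ if and only if $x\in\mathcal G$. The set $\mathcal G$ is a compact, convex, symmetric neighbourhood of $0$.*
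- iii) *As $|x|\to\infty$, $\ J(x)=\dfrac{V(x)^2}{2R}\big(1+O(|x|^{-2d/(d+2)})\big)$.*

When $d=1$, we have $\mathcal G=[-x_c,x_c]$, where
$$x_c=\inf_{s>0}\frac{s^2}{2(s+C'(s)/\Gamma)}$$
depends on the kernel alone. Theorems 1 and 2 give the following picture.

**Corollary 1.** *Let the hypotheses of Theorem 1 hold with $d=1$ and $B=\{|x|\ge1\}$. Put $\Pi_n=-\ln\mathbf P\{|\theta_n-\bar\theta_n|\ge\varepsilon_n\}$.*

- a) *$\Pi_n\sim nh_n^3\varepsilon_n^2A^2/(2M\Gamma)$ if and only if $\limsup\varepsilon_n/h_n\le x_c$.*
- b) *If $\varepsilon_n/h_n\to x\in\,]0,\infty[$, then $\Pi_n\sim nh_n^5J(x)/M$.*
- c) *If $\varepsilon_n/h_n\to\infty$ and $nh_n\varepsilon_n^4/\ln(\varepsilon_n/h_n)\to\infty$, then $\Pi_n\sim nh_n\varepsilon_n^4A^2/(8MR)$.*
- d) *If $nh_n^5\to0$ and $nh_n\varepsilon_n^4=o(|\ln(nh_n^5)|)$, then $\Pi_n\sim A\varepsilon_n^2\big(nh_n|\ln(nh_n^5)|/(8MR)\big)^{1/2}$.*

In c), $\varepsilon_n$ may decrease arbitrarily slowly. By a diagonal argument, the upper limit in (2) and the corresponding lower limit are both equivalent to $-A^2\varepsilon^4/(8MR)$ as $\varepsilon\to0$. So the speed in (2) is the true one for small $\varepsilon$.

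We now look beyond the threshold. A point $t\ne x$ is called a *rival* of $x$ if it also maximizes $u_x-V$. Put
$$Y_n(t)=h_n^{-2}\big(f_n(\bar\theta_n+h_nt)-\mathbf Ef_n(\bar\theta_n)\big).$$

**Theorem 3.** *Assume (A1). Let $d=1$, let $K$ be the standard normal density, and let $x>0$.*

- i) *The rivals of $x$ are finite in number and lie in $[-x,x[$. There is a unique representation*
$$u_x=-\alpha C'(\cdot-x)+\sum_{i=1}^{N(x)}\mu_i\big(C(\cdot-x)-C(\cdot-t_i)\big),\tag{6}$$
*where $\alpha>0$, $\mu_i>0$, and the $t_i$ are distinct rivals.*
- ii) *We have $x_c=\min_{s>0}s/(2-2e^{-s^2/4})\approx1.567$, and $N(x)=0$ exactly when $x\le x_c$. Moreover $N=1$ on some interval $]x_c,x_c'[$, and $N(x)\ge cx^{2/3}$ for large $x$. In particular, $N$ has infinitely many discontinuities.*
- iii) *Assume (A3) and $nh_n^5\to\infty$. Conditionally on $\theta_n-\bar\theta_n>xh_n$, the process $Y_n$ converges in probability to $u_x-V$, uniformly on compact sets.*

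The rivals also appear in the exact order of the tail. Call $x$ *regular* if $t_1,\dots,t_N$ are its only rivals and $b_i=A-u_x''(t_i)>0$ for every $i$. Let $Z$ be the centred stationary Gaussian process with covariance $C$. Let $p(\zeta,\chi)$ be the joint density of
$$\zeta_0=Z'(x),\qquad\zeta_i=Z(x)-Z(t_i),\qquad\chi_i=Z'(t_i)\qquad(1\le i\le N).\tag{7}$$

**Theorem 4.** *In the setting of Theorem 3, let $f$ be $C^3$ near $\theta$, $nh_n^5\to\infty$ and $nh_n^6\to0$. For every $x>0$, the sequence*
$$v_n^{(N(x)+1)/2}\,e^{v_nJ(x)}\,\mathbf P\{\theta_n-\bar\theta_n>xh_n\}$$
*is bounded. If $x$ is regular, it converges to*
$$\frac1{\alpha\mu_1\cdots\mu_N}\int_{\mathbf R^N}p(0,\chi)\exp\Big(-\sum_i\frac{\mu_i\chi_i^2}{2b_i}\Big)d\chi.\tag{8}$$
*All points of $]0,x_c[$ and of some interval $]x_c,x_c'[$ are regular.*

In this setting, the ratio of the true tail to the normal tail given by (1) tends to $1$ for $x<x_c$. It is exponentially small in $v_n$ for $x>x_c$. We do not know whether regular points are dense.

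Since $J\ge Q$, the normal approximation overestimates rare errors at the logarithmic scale. Our last result shows that it is also conservative at fixed confidence levels.

**Theorem 5.** *Assume (A1)–(A3). For every symmetric convex Borel set $B$,*
$$\liminf_{n\to\infty}\mathbf P\Big\{\sqrt{nh_n^{d+2}/M}\,(\theta_n-\bar\theta_n)\in B\Big\}\ge\mathcal N(0,\Sigma)(B).$$
*If $v_n\to v\in\,]0,\infty[$, the normalized error converges in law. The limit has an even, log-concave density with respect to $\mathcal N(0,\Sigma)$.*

The last case is the bandwidth order $n^{-1/(d+4)}$ used for density estimation. There $\bar\theta_n$ may be replaced by $\theta$.

## 3. Considerations on the function $J$

The letter $c$ denotes positive constants that may change from place to place. Every $u\in\mathcal H$ is $C^2$, with $\sup|\partial^\nu u|\le c\|u\|$ for $|\nu|\le2$. The norm is invariant under translation and reflection.

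The function $C$ is even and $C^4$ with bounded derivatives, and $\nabla^2C(0)=-\Gamma$. Both $C(s)$ and $\nabla C(s)$ are $O(|s|^{-d-3})$, and
$$R-C(s)=\tfrac12\|K-K(\cdot-s)\|_2^2\ge c\min(|s|^2,1).\tag{9}$$

### 3.1. Proof of Theorem 2

The point $x$ maximizes $u(\cdot-x)-V$ if and only if $\nabla u(0)=Ax$ and $u$ belongs to
$$\mathcal K=\{u\in C^2(\mathbf R^d):\ u(s)-u(0)-s\cdot\nabla u(0)\le V(s)\ \text{ for all }s\}.$$
This convex set does not depend on $x$.

Put $e_x(s)=-\nabla C(s)\cdot\Gamma^{-1}Ax$. The reproducing property gives $\langle e_x,z\rangle=\nabla z(0)\cdot\Gamma^{-1}Ax$ for $z\in\mathcal H$. Also $\nabla e_x(0)=Ax$, so $\|e_x\|^2=2Q(x)$. Therefore
$$J(x)=Q(x)+\min\{\tfrac12\|z\|^2:\ \nabla z(0)=0,\ e_x+z\in\mathcal K\}.\tag{10}$$
Moreover,
$$|e_x(s)-s\cdot Ax|\le c|x|\min(|s|^2,|s|).\tag{11}$$

By (9) and (11), $e_x+\beta C$ belongs to $\mathcal K$ for large $\beta$, even when $V$ is replaced by $V/2$. The feasible set is thus nonempty, closed and convex, and the minimizer is unique. The constraint in (10) is jointly convex in $(x,z)$, so $J-Q$ is convex. Reflection shows that it is even. This proves i).

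The minimum in (10) is zero exactly when $e_x\in\mathcal K$. As $e_x$ is odd, this means $x\in\mathcal G$. By (11), $\mathcal G$ contains a ball around $0$. It is closed, convex and symmetric, and its boundedness follows from iii).

For the upper bound in iii), take $\beta=(V(x)+1)/R$ with $|x|$ large. We check that $e_x+\beta C\in\mathcal K$. For $|s|\le\eta|x|$, with $\eta$ a small constant, the required inequality follows from (9) and (11). For $|s|>\eta|x|$, it follows from
$$e_x(s)+\beta C(s)\le1,\qquad -s\cdot Ax-V(s)\le V(x).$$
Hence
$$J(x)\le\tfrac12\|e_x+\beta C\|^2=\frac{V(x)^2}{2R}+O(|x|^2).\tag{12}$$

For the lower bound, let $\pi_\rho$ be the uniform density on the ball $B_\rho=\{|t|\le\rho\}$. Young's inequality gives, uniformly in $t$,
$$\|K(\cdot-t)-K*\pi_\rho\|_2^2\le R+c\rho^{-d}.\tag{13}$$
If $x$ maximizes $u-V$, then
$$V(x)-c\rho^2\le u(x)-\int u\pi_\rho\le\|u\|(R+c\rho^{-d})^{1/2}.$$
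The choice $\rho=|x|^{2/(d+2)}$ completes the proof. ∎

Being finite and convex, $J$ is continuous, and $J(x)\asymp|x|^2+|x|^4$. The map $x\mapsto u_x$ is continuous into $\mathcal H$. Indeed, if $x_k\to x$, every weak limit point of $u_{x_k}$ is feasible for $x$, and $\|u_{x_k}\|\to\|u_x\|$.

### 3.2. Proof of Theorem 3, i) and ii)

If $t$ is a rival, then $u_x$ is feasible for $t$, so $J(t)\le J(x)$. Since $J$ is even and strictly convex, $t\in[-x,x[$. The function $u_x-V$ is analytic and nonconstant, so there are finitely many rivals.

*The representation.* For $g\in\mathcal H$, put $Tg(s)=(g(s)-g(0)-sg'(0))/s^2$. This defines a bounded operator into the continuous functions on $\mathbf R\cup\{\infty\}$. The translate $u=u_x(x+\cdot)$ minimizes the norm under the constraints $u'(0)=Ax$ and $Tu\le A/2$.

We saw after (11) that some feasible function satisfies $Tu\le A/4$, which is Slater's condition. The Lagrange multiplier theorem [13, §8.3] gives a real $\alpha_0$ and a finite measure $\nu\ge0$, carried by $\{Tu=A/2\}$, such that
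$$\langle u,g\rangle=\alpha_0g'(0)-\int Tg\,d\nu\qquad(g\in\mathcal H).$$
Take $g=C''$. This function is even and has a strict nondegenerate global minimum at $0$, so $Tg>0$ on $\mathbf R$. We obtain
$$u''(0)\le0,\quad\text{with strict inequality if }\nu\ne0.\tag{14}$$
Thus $\nu$ has no mass at $0$, and its atoms $s_i=t_i-x<0$ correspond to rivals. With $\mu_i=\nu\{s_i\}/s_i^2$ and a suitable $\alpha$,
$$\langle u,g\rangle=\alpha g'(0)+\sum_i\mu_i(g(0)-g(s_i)).$$
This is (6). It is unique because translates of $C$ and $C'$ are linearly independent.

If $\nu=0$, then $\alpha=Ax/\Gamma>0$. Otherwise take $g=u'$, which lies in $\mathcal H$ by (6). Translation invariance gives $\langle u,u'\rangle=0$, while $u'(s_i)=A(x+s_i)$. Hence $\alpha u''(0)=A\sum\mu_is_i<0$, and $\alpha>0$ by (14).

*The first transition.* We have $N(x)=0$ exactly when $u=e_x$, that is, when $x\le x_c$. Here $C(s)=Re^{-s^2/4}$, so
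$$V(s)+Axs-e_x(s)=A\big[s^2/2+xs(1-e^{-s^2/4})\big].\tag{15}$$
The function $s/(2-2e^{-s^2/4})$ has a unique minimum on $]0,\infty[$. It lies at $s_c=2\sqrt y$, where $y>0$ is the simple root of $e^y=1+2y$, and it is nondegenerate.

For $x<x_c$, (15) vanishes only at $0$, so $x$ is regular. For $x=x_c$, it vanishes only at $0$ and $-s_c$, with positive second derivative at both points. By continuity of $x\mapsto u_x$, a point slightly above $x_c$ has at most one rival, and this rival is nondegenerate. Since $N\ge1$ there, we get $N=1$ and regularity.

*Growth of $N$.* Let $x\to\infty$, and let $u^*=(e_x+\beta C)(\cdot-x)$ be the feasible function used in (12). As $u_x$ is the projection of $0$ on a convex set containing $u^*$,
$$\|u^*-u_x\|^2\le\|u^*\|^2-\|u_x\|^2=O(x^{10/3}).$$
Therefore
$$\|u_x-\beta C(\cdot-x)\|=O(x^{5/3}),\qquad\beta\asymp x^2.\tag{16}$$

It follows that $u_x-V$ is strictly concave on $[x-\delta,x+\delta]$ for a fixed $\delta>0$. Outside this interval, $u_x(x)-u_x(t)\ge cx^2$, whereas $V(x)-V(t)\le Ax|x-t|$. So all rivals lie at distance at least $cx$ from $x$.

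Evaluating (6) and its derivative at $x$ now gives $\sum\mu_i\asymp x^2$ and $\alpha=O(x)$. Let $g=\sum\mu_iC(\cdot-t_i)$. Its inner products with $C(\cdot-x)$ and $C'(\cdot-x)$ are $O(e^{-cx^2})$. Hence (6) and (16) give $\|g\|^2\le cx^{5/3}\|g\|+o(1)$. Since $C\ge0$,
$$cx^{10/3}\ge\|g\|^2\ge R\sum\mu_i^2\ge\frac R{N(x)}\Big(\sum\mu_i\Big)^2.$$
Thus $N(x)\ge cx^{2/3}$. ∎

## 4. Proof of the results

We often drop the index $n$. Put $m=nh^d$, $T_i=(X_i-\bar\theta_n)/h$ and $\tau_n=(\theta_n-\bar\theta_n)/h$. Then $\tau_n$ maximizes
$$Y_n=U_n-V_n,\qquad V_n=-\mathbf EY_n.$$
The theorems rest on five lemmas, whose proofs are deferred to Section 4.4. Assumptions (A1)–(A3) are in force.

**Lemma 1.** *For large $n$, $\bar\theta_n$ is unique, $\bar\theta_n-\theta=o(h)$, and $V_n(t)\ge c\min(|t|^2,h^{-2})$ for all $t$. If $h\rho_n\to0$, then $\nabla^2V_n\to A$ uniformly on $B_{\rho_n}$.*

**Lemma 2.** i) *For $|\nu|\le2$ and $1\le\rho\le\infty$,*
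$$\mathbf E\sup_{B_\rho}|\partial^\nu U_n|\le c\,v^{-1/2}\ln^{1/2}\big(2+\min(\rho,1/h)\big).$$
ii) *Consider a family of functions $k$, bounded and separable in the uniform norm, with $\|k\|_2^2\le R'$. Let $S=\sup_k(mh^2)^{-1}|\sum_i(k(T_i)-\mathbf Ek(T_i))|$. Then*
$$\mathbf P\{S\ge2\mathbf ES+y\}\le\exp\Big(-\frac{vy^2}{2R'+ch^2y}\Big)\qquad(y>0).$$
*The only property of the sampling density used here is its upper bound.*

**Lemma 3.** *There is $c_1$ such that, for large $n$, if $0<\rho\le1/h$ and $v(\rho^2+\rho^4)\ge c_1\ln(2+\rho)$, then*
$$\mathbf P\{|\tau_n|\ge\rho\}\le c\exp\big(-v(\rho^2+\rho^4)/c\big).$$

**Lemma 4.** *If $v\to\infty$, then $Y_n+V$ satisfies a large deviations principle (LDP) for locally uniform convergence, with speed $v$ and good rate $\frac12\|u\|^2$, infinite outside $\mathcal H$. If $\xi\to0$ and $v\xi^2\to\infty$, then $A^{-1}\nabla U_n(0)/\xi$ satisfies an LDP with speed $v\xi^2$ and rate $Q$.*

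For the last lemma, let $K\ge0$ be supported in $[-r_0,r_0]^d$. Put $D=[0,1]^d$ and $D'=[-r_0,1+r_0]^d$. For a Poisson process $(T_i')$ of constant intensity $ma$, set
$$q(a,y)=\mathbf P\Big\{\sup_{t\in D}\frac1m\sum_iK(T_i'-t)>y\Big\}.$$

**Lemma 5.** *Let $a\to M$ and $z=y-a>0$, with $z\to0$ and $mz^2\to\infty$. Then*
$$\ln q(a,y)\sim-\frac{mz^2}{2MR},\qquad\partial_a\ln q(a,y)\sim\frac{mz}{MR},\qquad q(a,y-)\le c\,q(a,y).$$

### 4.1. Proof of Theorem 1 and of Theorem 3, iii)

Put $\xi=\varepsilon_n/h$. We must estimate $\mathbf P\{\tau_n\in\xi B\}$. By passing to subsequences, it suffices to treat four cases.

*Case 1: $\xi\to0$.* Here $v\xi^2\to\infty$ and $w_n\sim v\xi^2\inf_BQ$. Suppose that $|\tau_n|\le L\xi$ and $\sup_{B_1}|\nabla^2U_n|\le\eta$. The equation $\nabla V_n(\tau_n)=\nabla U_n(\tau_n)$ then gives
$$|A\tau_n-\nabla U_n(0)|\le(\eta+o(1))L\xi.$$
By Lemmas 2 and 3, these two conditions fail with probability at most $ce^{-L^2v\xi^2/c}+ce^{-\eta^2v/c}$. So $\tau_n/\xi$ is exponentially equivalent to $A^{-1}\nabla U_n(0)/\xi$ at speed $v\xi^2$, and Lemma 4 concludes.

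*Case 2: $\xi$ has a limit in $]0,\infty[$.* Here $v\to\infty$. We show that $\tau_n$ satisfies an LDP with speed $v$ and rate $J$. This suffices, because $J$ is continuous and coercive.

For a closed set $F$, the set
$$\{u:\ u-V\text{ has a maximizer in }F\cap B_\rho\}\tag{17}$$
is closed. Lemma 4, together with Lemma 3 for large $\rho$, gives the upper bound.

For the lower bound, fix $x$ and $\eta>0$, and put $u=u_x+\eta C(\cdot-x)$. Then $x$ is the unique maximizer of $u-V$. If $Y_n+V$ is close enough to $u$ on $B_\rho$, all maximizers of $Y_n$ over $B_\rho$ are close to $x$. Apply Lemma 4, subtract $\mathbf P\{|\tau_n|>\rho\}$ with $\rho$ large, and let $\eta\to0$.

For Theorem 3, iii), take $F=[x,\infty[$. The rate function has the unique minimizer $u_x$ on (17). Its level sets are compact, so removing an open neighbourhood of $u_x$ strictly increases the infimum. The conditional convergence follows.

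*Case 3: $\xi\to\infty$ and $v\xi^4/\ln\xi\to\infty$.* Then $\ln_+(1/v)=o(v\xi^4)$, so $w_n\sim v\xi^4(\inf_BV)^2/(2R)$. By Lemma 3 we may work in $B_{L\xi}$, with $L$ a large constant.

If $\tau_n\in\xi B\cap B_{L\xi}$, then
$$U_n(\tau_n)-\int U_n\pi_{\sqrt\xi}\ \ge\ V_n(\tau_n)-\int V_n\pi_{\sqrt\xi}\ \ge\ \xi^2\big(\inf_BV-o(1)\big).$$
Apply Lemma 2 to the functions $K(\cdot-t)-K*\pi_{\sqrt\xi}$, $t\in B_{L\xi}$. We have $\mathbf ES=o(\xi^2)$ and $h^2\xi^2\to0$, and (13) gives $R'=R+o(1)$. This is the upper bound.

For the lower bound, fix $x$ in the interior of $B$ and $\beta>V(x)/R$. Multiply the density of each $T_i$ by $\exp(\beta h^2\xi^2K(\cdot-\xi x)/M)$ and normalize. Call the new law $\tilde{\mathbf P}$. Since $h\xi\to0$, a Taylor expansion shows that its relative entropy is $H\sim v\xi^4\beta^2R/2$, and that, uniformly in $t$,
$$\tilde{\mathbf E}U_n(t)=\beta\xi^2C(t-\xi x)+o(\xi^2).$$

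By Lemma 2, i), applied to the new density, the fluctuations of $U_n$ on $B_{L\xi}$ are $o(\xi^2)$ in $\tilde{\mathbf P}$-probability. So $Y_n(\xi x)/\xi^2\to\beta R-V(x)>0$, while $Y_n\le o(\xi^2)$ on $B_{L\xi}\cap\{|t-\xi x|\ge\eta\xi\}$ for every $\eta>0$.

Let $E$ be the event that all maximizers over $B_{L\xi}$ lie within $\eta\xi$ of $\xi x$. Then $\tilde{\mathbf P}(E)\to1$. The entropy inequality $\ln\mathbf P(E)\ge-(H+\ln2)/\tilde{\mathbf P}(E)$ gives the lower bound, on letting $\beta\downarrow V(x)/R$.

*Case 4: $\xi\to\infty$ and $v\xi^4=O(\ln\xi)$.* Then $v\to0$, so $K$ is nonnegative with compact support. Put
$$\lambda^2=\frac d2\ln\frac1v,\qquad r=(\lambda^2v)^{-1/4},\qquad b(t)=\Big(\frac vR\Big)^{1/2}V(t),\qquad W=\lambda b+\frac{b^2}2.$$
We have
$$\lambda^2=o(m),\qquad\ln r^d\sim\frac{\lambda^2}2,\qquad W(t)\ge c\Big|\frac tr\Big|^2,\qquad w_n\sim\inf_{\xi B}W=O(\lambda^2),\qquad\frac\xi r\to\infty.$$
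Take $\rho=L(\lambda^2/v)^{1/4}$ with $L$ a large constant. Then $h\rho\to0$ and $\rho/\xi\ge L/c$. Lemma 3 gives $\mathbf P\{|\tau_n|>\rho\}\le e^{-3w}$, so it suffices to study maximizers over $B_\rho$.

*Poissonization.* These maximizers depend only on the $T_i$ in $B_{2\rho}$, a set of probability $p_n\to0$. Compare this part of the sample with a Poisson process of the same intensity. If the set contains $j$ points, the likelihood ratio is
$$\frac{\mathbf P\{\mathrm{Poi}(n-np_n)=n-j\}}{\mathbf P\{\mathrm{Poi}(n)=n\}}.$$
By Stirling's formula it is at most $2$ for large $n$. It is at least $e^{-o(w)}$ when $|j-np_n|\le4\sqrt{np_nw}$. Since $w=o(np_n)$, this last condition fails with Poisson probability at most $2e^{-4w}$. We may therefore assume that the sample is Poisson.

*One cell.* For $k\in\mathbf Z^d$ with $|k|\le\rho+\sqrt d$, let $E_k$ be the event that $f_n(\bar\theta_n+ht)>y$ for some $t\in k+D$. It depends only on the points in $k+D'$.

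Given $\pi_n$ with $\ln\pi_n\sim-\lambda^2/2$, choose $y=\inf\{y':q(M,y')\le\pi_n\}$. Lemma 5 gives
$$y-M\sim\lambda\sqrt{MR/m},\qquad q(M,y)\asymp\pi_n.$$
Let $a_k^-$ and $a_k^+$ be the extreme values of $f(\bar\theta_n+h\,\cdot)$ on $k+D'$. As $K\ge0$, we have $q(a_k^-,y)\le\mathbf P(E_k)\le q(a_k^+,y)$. Taylor's formula gives, uniformly in $k$,
$$(M-a_k^\pm)\sqrt{\frac m{MR}}=(1+o(1))b(k)+O\big(\sqrt v(1+|k|)\big)=(1+o(1))b(k)+o(1/\lambda).$$
Integrating the derivative in Lemma 5 from $a_k^\pm$ to $M$, we obtain, uniformly in $k$,
$$\mathbf P(E_k)\asymp\pi_n\exp\big(-(1+o(1))W(k)\big).\tag{18}$$
Note also that $\sum_ke^{-\delta W(k)}\le c_\delta r^d$ for every $\delta>0$.

*Upper bound.* Take $\pi_n=w^2r^{-d}$. Among the $E_k$ with $|k|\le r$, at least $cr^d$ are independent, and each has probability at least $c\pi_n$. So one of them occurs, outside an event of probability $e^{-cw^2}$.

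In that case, a maximizer in $\xi B$ forces $E_k$ for a cell meeting $\xi B$. Such cells have $W(k)\ge(1-o(1))w$. By (18), the sum of their probabilities is at most $c_\delta w^2e^{-(1-\delta-o(1))w}$, for every $\delta>0$.

*Lower bound.* Fix $\delta\in\,]0,1[$. Choose a ball $O\subset B$ such that $\sup_{\xi O}W\le(1+\delta)w$ for large $n$, and take $L$ so that $\xi O\subset B_\rho$. Let $O'$ be the concentric ball of half the radius. Take $\pi_n=\eta r^{-d}$, with $\eta$ so small that $\sum_k\mathbf P(E_k)\le1/2$.

Let $G_1$ be the event that some $E_k$ with $k\in\xi O'$ occurs. Let $G_2$ be the event that no $E_k$ occurs for a cell meeting $B_\rho\setminus\xi O$. For large $n$ these two events are independent, and $\mathbf P(G_2)\ge1/2$.

The set $\xi O'$ contains $c\xi^d\ge cr^d$ independent cells, so (18) gives $\mathbf P(G_1)\ge e^{-(1+\delta+o(1))w}$. On $G_1\cap G_2$, all maximizers over $B_\rho$ lie in $\xi B$. This proves Theorem 1. ∎

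### 4.2. Proof of Theorem 4

The assertion on regular intervals was proved in Section 3.2. Put $\gamma=v^{-1/2}$, and fix $L>J(x)+1$. Choose $\rho>x+1$ so large that $\mathbf P\{|\tau_n|>\rho\}=O(e^{-Lv})$, and that all maximizers of $u-V$ lie in $]-\rho,\rho[$ whenever $\|u\|^2\le2L$. All $C^j$ norms below refer to $[-\rho,\rho]$.

*Step 1: coupling.* Let $F$ be the distribution function of $X_1$, and $F_n$ the empirical one. By [10], one can construct a Brownian bridge $B_n^0$ such that
$$\mathbf P\big\{\sup|\sqrt n(F_n-F)-B_n^0\circ F|>(c\ln n+y)/\sqrt n\big\}\le ce^{-y/c}.$$
Take $y=cLv$ and integrate by parts. Outside an event of probability $O(e^{-Lv})$, the process $U_n(t)$ equals
$$\gamma\int K(z-t)\Big(\frac{f(\bar\theta_n+hz)}M\Big)^{1/2}d\mathsf W(z)+\frac{\zeta^*}{\sqrt n}V_n(t),$$
up to a random constant and an error of $C^2$ norm $O(h^2(\ln n+v)/v)$. Here $\mathsf W$ is a Brownian motion and $\zeta^*$ is standard normal.

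The square root differs from $1$ by at most $ch^2(1+z^2)$. By Gaussian concentration, replacing it by $1$ and dropping the second term cost $O(h^2)$ in $C^2$, outside an event of probability $O(e^{-Lv})$. Since $f$ is $C^3$ near $\theta$, we also have $\|V_n-V\|_{C^2}=O(h)$.

Now $vh\to0$ and $h^2\ln n\to0$. Outside an event of probability $O(e^{-Lv})$, we therefore have
$$Y_n=\text{const}+\gamma Z-V+\Delta_n,\qquad\|\Delta_n\|_{C^2}\le\eta_n\gamma^2,\tag{19}$$
with deterministic $\eta_n\to0$.

*Step 2: change of measure.* Write $\gamma Z=u_x+\gamma\tilde Z$. Apply the Gaussian LDP in $C^3$ and the uniqueness argument of Case 2. For each $\delta>0$ there is $\delta'>0$ such that
$$\mathbf P\{\tau_n>x,\ \gamma\|\tilde Z\|_{C^3}\ge\delta\}=O(e^{-v(J(x)+\delta')}).$$
So we may assume $\gamma\|\tilde Z\|_{C^3}<\delta$. By (6) and the Cameron–Martin formula,
$$\mathbf P\{\tilde Z\in\mathcal B\}=e^{-vJ(x)}\,\mathbf E\Big[\exp\Big(-\frac{\alpha\zeta_0+\sum\mu_i\zeta_i}\gamma\Big);\ Z\in\mathcal B\Big].\tag{20}$$
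In describing sets $\mathcal B$, we regard (7) as functionals of the path $\tilde Z$.

*Step 3: the general bound.* From (19),
$$Y_n'(x)=\gamma\zeta_0+o(\gamma^2),\qquad Y_n(x)-Y_n(t_i)=\gamma\zeta_i+o(\gamma^2).$$
Take $\delta$ small. By (14), $Y_n''\le-A/2$ on a fixed neighbourhood of $x$. There is no rival to the right of $x$, so any maximizer larger than $x$ lies in this neighbourhood.

Thus $\tau_n>x$ implies $Y_n'(x)>0$ and $Y_n(t_i)\le Y_n(x)+Y_n'(x)^2/A$. Consequently
$$-\gamma\le\zeta_0\le\delta/\gamma,\qquad\zeta_i\ge-c\gamma(1+\zeta_0^2).\tag{21}$$
For small $\delta$, the exponential weight in (20) is at most $ce^{-\alpha\zeta_0/(2\gamma)}$ on this set.

The vector (7) is nondegenerate, by linear independence, so $(\zeta_0,\dots,\zeta_N)$ has a bounded density. Integrate the weight over (21), first in $\zeta_1,\dots,\zeta_N$ and then in $\zeta_0$. The result is $O(\gamma^{N+1})$, which proves the first assertion.

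*Step 4: regular points.* By the bound on the weight, we may impose $\|\tilde Z\|_{C^3}\le\ln v$ and $\zeta_0\le\gamma\ln^2v$. The error in the expectation in (20) is smaller than every power of $\gamma$.

Under these restrictions, $Y_n$ has exactly one peak near each of $x,t_1,\dots,t_N$, and its maximum is one of them. Their heights are, respectively,
$$Y_n(x)+o(\gamma^2),\qquad Y_n(t_i)+\frac{\gamma^2\chi_i^2}{2b_i}+o(\gamma^2),$$
with uniform errors. Put $y_j=\zeta_j/\gamma$. For some deterministic $\eta_n'\to0$, the event $\tau_n>x$ then lies between the two events
$$\Big\{y_0>\pm\eta_n',\quad y_i>\frac{\chi_i^2}{2b_i}\pm\eta_n'\ \ (1\le i\le N)\Big\}.$$
On these events the weight obeys the same bound, so the restrictions may be removed again.

The expectation in (20) is now $\gamma^{N+1}$ times the integral of $e^{-\alpha y_0-\sum\mu_iy_i}p(\gamma y,\chi)$ over the corresponding region. By dominated convergence, this integral tends to (8). ∎

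### 4.3. Proof of Theorem 5

We may assume that $B$ has nonempty interior, and that $v_n\to v\in[0,\infty]$.

If $v=0$, Lemma 3 with $\rho^4=Lv_n^{-1}\ln(1/v_n)$ and $L$ large gives $\sqrt{v_n}\,\tau_n\to0$ in probability. If $v=\infty$, the linearization of Case 1 and the central limit theorem give $\sqrt{v_n}\,\tau_n\xrightarrow{\mathcal D}\mathcal N(0,\Sigma)$.

Let $0<v<\infty$, and let $Z$ now be the centred stationary Gaussian field with covariance $C/v$. Its paths are $C^2$ and grow sublinearly, by Sobolev's inequality and the Borel–Cantelli lemma.

The function $y\mapsto\max_t[Z(t)-V(t)+t\cdot Ay]$ is finite and convex, hence differentiable almost everywhere. So $Z-V(\cdot-y)$ has a unique maximizer $\tau(y)$ for almost every $y$. By stationarity and Fubini's theorem, $\tau=\tau(0)$ is almost surely unique, and $\tau(y)-y$ has the law of $\tau$.

The central limit theorem and Lemma 2 give $U_n\xrightarrow{\mathcal D}Z$ locally uniformly. With Lemmas 1 and 3, it follows that $\tau_n\xrightarrow{\mathcal D}\tau$.

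We now compute the law of $\tau$. Put
$$\Phi(t)=t-A^{-1}\nabla Z(t),\qquad\Psi(u)=\det\big(I-A^{-1}\nabla^2u(0)\big)\mathbf 1_{\mathcal K}(u).$$
On $\mathcal K$ we have $\nabla^2u(0)\le A$, so $\Psi$ is nonnegative and log-concave. The point $t$ maximizes $Z-V(\cdot-y)$ exactly when $\Phi(t)=y$ and $Z(t+\cdot)\in\mathcal K$.

For Borel $g\ge0$ and a probability density $\pi$, the area formula therefore gives
$$\int\pi(y)\,g(\tau(y)-y)\,dy=\int\pi(\Phi(t))\,g(A^{-1}\nabla Z(t))\,\Psi(Z(t+\cdot))\,dt.$$
Take expectations and use stationarity. With $X=A^{-1}\nabla Z(0)$, whose law is $\mathcal N(0,\Sigma/v)$, we obtain
$$\mathbf Eg(\tau)=\mathbf E[g(X)\Psi(Z)].$$

Gaussian regression gives $Z=Z^\circ+e_X$, with $Z^\circ$ independent of $X$. So the density of $\tau$ with respect to the law of $X$ is
$$\psi(x)=\mathbf E\Psi(Z^\circ+e_x).$$
Reflection shows that $\psi$ is even.

To see that $\psi$ is log-concave, replace $\mathcal K$ by the set defined by $\nabla^2u(0)\le A$ and by the constraints at the first $j$ points of a dense sequence. The integrand is then jointly log-concave in $x$ and a finite-dimensional standard Gaussian vector. Marginals of log-concave functions are log-concave (Prékopa [18]). Dominated convergence as $j\to\infty$ proves the claim.

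Finally, Royen's inequality [20] states that symmetric convex sets are positively correlated under a centred Gaussian law. Applied to $B'=v^{-1/2}B$ and the sets $\{\psi>a\}$, it gives
$$\mathbf P\{\tau\in B'\}=\int_0^\infty\mathbf P\{X\in B',\ \psi(X)>a\}\,da\ge\mathbf P\{X\in B'\}\,\mathbf E\psi(X)=\mathcal N(0,\Sigma)(B).$$
The boundary of $B'$ is Lebesgue null, so the theorem follows. ∎

### 4.4. Proof of the lemmas

**4.4.1. Proof of Lemma 1.** By (A1), $f$ tends to $0$ at infinity and $\mathbf Ef_n\to f$ uniformly. Split $f$ into a compactly supported $C^2$ function and a remainder vanishing near $\theta$. By (A2), the remainder contributes $O(h^{3-j})$ to the derivatives of order $j\le2$ of $\mathbf Ef_n$ near $\theta$.

Hence $\nabla^2\mathbf Ef_n\to\nabla^2f$ uniformly near $\theta$. As $K$ is even, $\nabla\mathbf Ef_n(\theta)=o(h)$. So $\mathbf Ef_n$ is uniformly strictly concave on a fixed ball around $\theta$, and stays below $M-c$ outside it. All the assertions follow. ∎

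**4.4.2. Proof of Lemma 2.** For independent centred variables $\eta_i$ and $p\ge2$, Rosenthal's inequality in the form of [17, Theorem 4.1] gives
$$\mathbf E\Big|\sum\eta_i\Big|^p\le c^p\Big[\Big(p\sum\mathbf E\eta_i^2\Big)^{p/2}+p^p\sum\mathbf E|\eta_i|^p\Big].$$
Let $\omega(t)=\int(1+|z-t|)^{-d-3}f(\bar\theta_n+hz)\,dz$. Then $\omega\le c$ and $\int\omega=ch^{-d}$. For $|\nu|\le3$ and $2\le p\le m$, we get
$$\mathbf E|\partial^\nu U_n(t)|^p\le(cp/v)^{p/2}\,\omega(t).$$

On a unit cube, Sobolev's inequality gives $\sup|g|^p\le c^p\int(|g|^p+|\nabla g|^p)$, with $c$ independent of $p\ge2d$. Summing over cubes, we find, for $|\nu|\le2$,
$$\mathbf E\sup_{B_\rho}|\partial^\nu U_n|^p\le(cp/v)^{p/2}\min(\rho,1/h)^d.$$
Take $p=2d+\ln(2+\min(\rho,1/h))$, which is at most $m$ for large $n$ by (A3). This proves i).

Bousquet's inequality [3] concerns a supremum $S$ of sums of centred i.i.d. terms bounded by $b$, each sum having variance at most $\sigma^2$. It states that
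$$\mathbf P\Big\{S\ge\mathbf ES+\sqrt{2z(\sigma^2+2b\,\mathbf ES)}+bz/3\Big\}\le e^{-z}.$$
Here $b=ch^2/v$, and $\sigma^2=R'/v$ because $f\le M$. The threshold is at most $2\mathbf ES+\sigma\sqrt{2z}+4bz/3$. Solving for $z$ gives ii). ∎

**4.4.3. Proof of Lemma 3.** Let $\rho\ge1$, and put $\rho_j=2^j\rho$ as long as $\rho_j\le1/h$. If $\rho_j\le|\tau_n|<2\rho_j$, then $Y_n(\tau_n)\ge Y_n(0)$ and Lemma 1 give $\sup_{B_{2\rho_j}}|U_n|\ge c\rho_j^2$. For the last index, use all $|\tau_n|\ge\rho_j$ and the supremum over $\mathbf R^d$.

If $c_1$ is large, Lemma 2 bounds each of these probabilities by $e^{-v\rho_j^4/c}$. We then sum over $j$.

If $\rho<1$, it remains to treat $\rho\le|\tau_n|\le1$. There $|\nabla U_n(\tau_n)|=|\nabla V_n(\tau_n)|\ge c\rho$, and Lemma 2 gives the bound $ce^{-v\rho^2/c}$. ∎

**4.4.4. Proof of Lemma 4.** Let $k$ be bounded and integrable, and put $\ell_n=(mh^2)^{-1}\sum(k(T_i)-\mathbf Ek(T_i))$. For bounded $\xi$, the summands of $v\xi\ell_n$ are $O(h^2\xi)$. Hence
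$$\ln\mathbf Ee^{v\xi\ell_n}=v\xi^2\big(\tfrac12\|k\|_2^2+o(1)\big).$$
Take for $k$ the linear combinations of the first derivatives of $K$. The Gärtner–Ellis theorem gives the second assertion.

With $\xi=1$ and linear combinations of translates of $K$, it gives the finite-dimensional LDPs for $U_n$. Lemma 2 and the Arzelà–Ascoli theorem give exponential tightness. The projective limit and inverse contraction theorems [5, §§4.2, 4.6] then yield the functional LDP, with rate
$$\sup_{a_j,t_j}\Big[\sum_ja_ju(t_j)-\tfrac12\sum_{j,l}a_ja_lC(t_j-t_l)\Big]=\tfrac12\|u\|^2.$$
By Lemma 1, $U_n$ may be replaced by $Y_n+V$. ∎

**4.4.5. Proof of Lemma 5.** At a single point, the Poisson field has mean $a$ and variance $aR/m$. The Gärtner–Ellis theorem gives the lower bound in the first equivalence.

For the upper bound, note that the Poisson process on $D'$ is a total variation limit of restrictions of uniform samples from larger and larger cubes, at fixed intensity. The proof of Lemma 2, with $\rho$ fixed, applies to these samples. It gives
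$$q(a,y)\le\exp\Big(-\frac{m(z-c/\sqrt m)^2}{2aR+cz}\Big).$$

Conditioning on the number of points shows that $e^{am|D'|}q(a,y)$ is a power series in $a$ with nonnegative coefficients. Its logarithm is therefore convex in $\ln a$. So
$$\varphi(s)=\frac{\ln q(ae^{sz},y)}{mz^2},\qquad|s|\le\frac1{2M},$$
satisfies $\varphi''\ge-c$. By the first equivalence, $\varphi(s)\to-(1-Ms)^2/(2MR)$ pointwise.

Derivatives of convex functions converge wherever the limit is differentiable. Applied to $\varphi(s)+cs^2$, this gives $\varphi'(0)\to1/R$, which is the second equivalence.

Finally, suppose that the supremum over $D$ is at least $y$, and is attained at $t^*$. Add an independent Poisson process of intensity $1$. With probability at least $c$, it has a point where $K(\cdot-t^*)>0$. Hence $c\,q(a,y-)\le q(a+1/m,y)$. By the second equivalence, $q(a+1/m,y)\sim q(a,y)$. ∎

## References

1. Arias-Castro E., Qiao W., Zheng L. Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. — arXiv:2104.07870, 2021.
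2. Balabdaoui F., Wellner J. A. Chernoff's density is log-concave. — Bernoulli, 2014, v. 20, p. 231–244.
3. Bousquet O. A Bennett concentration inequality and its application to suprema of empirical processes. — C. R. Math. Acad. Sci. Paris, 2002, v. 334, p. 495–500.
4. Chakrabarty A., Samorodnitsky G. Asymptotic behaviour of high Gaussian minima. — Stochastic Process. Appl., 2018, v. 128, p. 2297–2324.
5. Dembo A., Zeitouni O. Large Deviations Techniques and Applications. 2nd ed. New York: Springer, 1998.
6. Eddy W. F. Optimum kernel estimators of the mode. — Ann. Statist., 1980, v. 8, p. 870–882.
7. Eddy W. F. The asymptotic distributions of kernel estimators of the mode. — Z. Wahrsch. Verw. Geb., 1982, v. 59, p. 279–290.
8. Gao F. Moderate deviations and large deviations for kernel density estimators. — J. Theoret. Probab., 2003, v. 16, p. 401–418.
9. Grund B., Hall P. On the minimisation of $L^p$ error in mode estimation. — Ann. Statist., 1995, v. 23, p. 2264–2284.
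10. Komlós J., Major P., Tusnády G. An approximation of partial sums of independent RV's, and the sample DF. I. — Z. Wahrsch. Verw. Geb., 1975, v. 32, p. 111–131.
11. Konakov V. D. On the asymptotic normality of the mode of multidimensional distributions. — Teor. Veroyatn. Primen., 1973, v. 18, p. 836–842.
12. Louani D. Large deviations limit theorems for the kernel density estimator. — Scand. J. Statist., 1998, v. 25, p. 243–253.
13. Luenberger D. G. Optimization by Vector Space Methods. New York: Wiley, 1969.
14. Mokkadem A., Pelletier M. Moderate deviations for the kernel mode estimator and some applications. — J. Statist. Plann. Inference, 2005, v. 135, p. 276–299.
15. Mokkadem A., Pelletier M., Worms J. A large deviations upper bound for the kernel mode estimator. — Teor. Veroyatn. Primen., 2005, v. 50, p. 189–200.
16. Parzen E. On estimation of a probability density function and mode. — Ann. Math. Statist., 1962, v. 33, p. 1065–1076.
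17. Pinelis I. Optimum bounds for the distributions of martingales in Banach spaces. — Ann. Probab., 1994, v. 22, p. 1679–1706.
18. Prékopa A. On logarithmic concave measures and functions. — Acta Sci. Math. (Szeged), 1973, v. 34, p. 335–343.
19. Romano J. P. On weak convergence and optimality of kernel density estimates of the mode. — Ann. Statist., 1988, v. 16, p. 629–647.
20. Royen T. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. — Far East J. Theor. Stat., 2014, v. 48, p. 139–145.
21. Smith J. G. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. — Information and Control, 1971, v. 18, p. 203–219.
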